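\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.85cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\mathfrak{a}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

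\begin{document}

\begin{center}
{\Large\textbf{Adjoint-Free Kalman--Bucy Filtering with a Gaussian Random Drift:\\[2pt]
Optimal Error and Stability Threshold in High Dimensions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study continuous-time linear filtering in dimension $d$ when the drift matrix $A$ can be applied to vectors but its transpose cannot. Ensemble Kalman--Bucy filters and their multilevel, localized and inflated variants are all of this \emph{adjoint-free} type. We take $A=J-\lambda I$, where $\lambda>0$ and $J$ has independent $\mathcal N(0,1/d)$ entries, with isotropic signal noise, a known initial state, and known sensors that have a non-trivial limiting spectrum. For a fixed horizon and $d\to\infty$, we determine the least mean square error (MSE) attainable by any adjoint-free filter that uses $o(d)$ products with $A$. It is given by a Riccati equation on a tree, and it is strictly larger than the Kalman--Bucy error. It stays bounded as the horizon grows if and only if $\lambda>\sqrt\beta$, where $\beta$ is the limiting fraction of unobserved directions. The Kalman--Bucy error is bounded for every $\beta<1$. Approximating the Kalman--Bucy mean to a small MSE per coordinate takes order $d$ products, whereas a number independent of $d$ suffices if $A^\top$ is available. For stable signals ($\lambda>1$) the lower bound holds uniformly in time, for recursive filters with $M$ bits of memory and $Q$ products per unit time such that $(M+d)Q=o(d^2)$.
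\end{abstract}

\section{Introduction}\label{sec:intro}

In linear filtering one estimates a hidden $d$-dimensional process $\{X_t\}_{t\ge0}$ from a $d_y$-dimensional record $\{Y_t\}_{t\ge0}$, where
\begin{align}
dY_t&=CX_t\,dt+R_2^{1/2}dV_t,\label{eq:data}\\
dX_t&=AX_t\,dt+R_1^{1/2}dW_t,\label{eq:signal}
\end{align}
and $V,W$ are independent Brownian motions. The Kalman--Bucy filter (KBF) solves this problem exactly, but it propagates a $d\times d$ covariance matrix. In geophysical applications $d$ is too large for this, and $A$ is available only through a program that advances a state.

Two families of methods are then used. Variational methods run the model and its adjoint $A^\top$. Ensemble methods \cite{Ev}, among them the ensemble Kalman--Bucy filter (EnKBF), only run the model forwards. Their relative merits have long been debated \cite{Ka}. Much is known about ensemble filters as the number of members grows, including time-uniform bounds \cite{DT,DNR}. Small ensembles are known to be accurate under structural assumptions, such as a low effective dimension or spatial decay of correlations \cite{AS,CSW}.

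Multilevel Monte Carlo reduces the number of model runs further \cite{HLT}. Chada, Jasra and Yu \cite{CJY} introduced the multilevel EnKBF (MLEnKBF). They proved that an idealized version reaches a mean square error (MSE) of order $\epsilon^2$ with $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ particle steps, with constants that depend on $d$. They tested the method in dimensions $10^4$ and $10^5$, on models with normally distributed matrices.

This article takes that measure of cost and that kind of model, and asks for the best that \emph{any} forward-only method can do. There are three reasons to ask. (i) Bounds for a particular scheme leave open whether a better coupling, localization or learned correction would remove the dependence on $d$. (ii) The size an ensemble needs is usually linked to the number of unstable directions \cite{Bo}, but this concerns particular reduced-rank filters. (iii) To our knowledge, the loss of filtering accuracy caused by the lack of an adjoint has not been determined for any high-dimensional model.

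The closest earlier work lies outside filtering. Limits on computing without the transpose are studied in \cite{BHOT,DEM}; the latter shows that even a perfectly conditioned linear system can need order $d$ forward products. Adaptive products with symmetric random matrices are analyzed in \cite{SER,CDLLN}, and we follow \cite{SER} in tracking the overlap of the queries with a hidden vector. In \cite{CMW}, optimal errors of first-order methods that use both a matrix and its transpose are obtained from an estimation problem on a tree. We also use Gaussian conditioning as in \cite{Bol}, and the Fock space description of random matrices \cite{Vo}. Our treatment of memory adapts the presampling and multi-instance arguments of cryptography \cite{Un,CGLQ}.

\subsection{Contributions}

The following results hold for the random model of Section \ref{sec:kbf}, in which $A=J-\lambda I$ with $J$ Gaussian, $R_1=I$ and $X_0=0$.
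\begin{itemize}
\item For a fixed horizon $T$ and $d\to\infty$, we find the optimal MSE per coordinate, $\cE(T)$, among all adjoint-free filters of cost $o(d)$. The filters may be nonlinear, adaptive and randomized.
\item We prove that $\cE$ is bounded if and only if $\lambda>\sqrt\beta$, and we find its exponential growth rate. Here $\beta<1$ is the limiting fraction of unobserved directions. The KBF has bounded error on both sides of this threshold.
\item We show that one product with $A^\top$, together with a bounded number of forward products, outperforms every adjoint-free filter of cost $o(d)$. At a fixed horizon, the cost of approximating the KBF to a small fixed MSE per coordinate is $\Theta(d)$ without the adjoint and $\mathcal O(1)$ with it.
\item For $\lambda>1$ we prove the lower bound uniformly in time, for filters whose memory $M$ and cost $Q$ per unit time satisfy $(M+d)Q=o(d^2)$.
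\end{itemize}

\subsection{Outline}

Section \ref{sec:model} defines the model, the class of filters and the function $\cE$. Section \ref{sec:main} states the results, Section \ref{sec:ex} gives examples and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Model and Method}\label{sec:model}

We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms.

\subsection{Kalman--Bucy Filters with Random Drift}\label{sec:kbf}

Put $S=C^\top R_2^{-1}C$. The following assumptions hold throughout.
\begin{enumerate}
\item[(A1)] $X_0=0$, $R_1=I$ and $A=J-\lambda I$, with $\lambda>0$ fixed. The entries of $J$ are independent $\mathcal N(0,1/d)$ variables, independent of $(V,W)$.
\item[(A2)] $C$ and $R_2$ are deterministic. As $d\to\infty$, the empirical distribution of the eigenvalues of $S$ converges weakly to a compactly supported law $\nu\ne\delta_0$, and $\|S\|\to\bar s:=\max\operatorname{supp}\nu$.
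\end{enumerate}
We set $\beta=\nu(\{0\})<1$. Given $J$ and the data up to time $t$, the signal $X_t$ is Gaussian. Its mean $\cM_t$ and covariance $\cP_t$ start from zero and satisfy
\begin{align}
d\cM_t&=A\cM_t\,dt+\cP_tC^\top R_2^{-1}(dY_t-C\cM_t\,dt),\nonumber\\
\partial_t\cP_t&=A\cP_t+\cP_tA^\top-\cP_tS\cP_t+I.\label{eq:ricc}
\end{align}

\subsection{Adjoint-Free Filters}\label{sec:af}

An \emph{adjoint-free filter of cost $Q$} on $[0,T]$ is given $\lambda$, $C$, $R_2$, the whole path $(Y_t)_{t\le T}$ and an independent random seed. It chooses vectors $q_1,\dots,q_Q$ in turn and receives the exact products $Aq_j$, or equivalently $Jq_j$. It then returns $\widehat X\in\R^d$. Each $q_j$, and the output, may be any measurable function of the information available at that point. No other operation is charged.

We also allow offline training. The filter has \emph{advice of size $M$} if it is also given a random element $\adv$ such that $(\adv,J)$ is independent of $(V,W)$ and the mutual information $I(\adv;J)$ is at most $M$. An example is any string of $M$ bits computed from $A$.

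A \emph{recursive $(M,Q)$-filter} holds a string of $M$ bits at each integer time. The initial string may be any function of $A$. During $(t,t+1]$ the filter reads its string, its seed and the increments $Y_s-Y_t$, and makes $Q$ adaptive products with $A$, using unlimited workspace. It then returns an estimate $\widehat X_{t+1}$ and a new string.

\subsection{A Riccati Equation on a Tree}\label{sec:tree}

Let $\mathsf T=\bigoplus_{k\ge0}L^2(\nu^{\otimes(k+1)})$. Its elements of \emph{level} $k$ are functions $f(s_0,\dots,s_k)$. Let $\one$ be the constant function $1$ at level $0$. Define bounded operators by
\[
(\bJ f)(s_0,\dots,s_k)=\int f(s_0,\dots,s_k,s)\,\nu(ds),\qquad
(\bS f)(s_0,\dots,s_k)=s_kf(s_0,\dots,s_k),
\]
and put $\bA=\bJ-\lambda I$. We define
\begin{equation}\label{eq:tree}
\cE(t)=\ip{\one}{\bP_t\one},\qquad\text{where}\quad
\partial_t\bP_t=\bA\bP_t+\bP_t\bA^*-\bP_t\bS\bP_t+I,\quad \bP_0=0 .
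\end{equation}
If $S$ is a projection, \eqref{eq:tree} is the Riccati equation of a linear system on a binary tree. Each node is driven by its two children. One child is observed and has weight $\sqrt{1-\beta}$, and the other is hidden and has weight $\sqrt\beta$.

Equation \eqref{eq:tree} is not the large-$d$ limit of \eqref{eq:ricc}. Both $d^{-1}\tr(JJ^\top)$ and $d^{-1}\tr(J^\top J)$ tend to $1$, whereas $\ip{\one}{\bJ\bJ^*\one}=1$ and $\ip{\one}{\bJ^*\bJ\one}=0$.

\section{Main Results}\label{sec:main}

The first theorem identifies $\cE(T)$ as the optimal error at sublinear cost.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2) and fix $T,\epsilon>0$.
\begin{enumerate}
\item[(i)] There exists $\kappa>0$ such that, for all large $d$, every adjoint-free filter with cost $1\le Q\le\kappa d$ and advice of size $M\le\kappa d^2/Q$ satisfies
\[
\PP\Big(\|\widehat X-X_T\|^2\le d\,(\cE(T)-\epsilon)\Big)\le\epsilon .
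\]
\item[(ii)] There is an adjoint-free filter without advice, whose cost does not depend on $d$, such that $\limsup_{d\to\infty}d^{-1}\E\|\widehat X-X_T\|^2\le\cE(T)+\epsilon$.
\end{enumerate}
\end{theorem}

The filter in (ii) is a fixed linear combination of Krylov vectors of the data. Raising the cost from a large constant to $o(d)$ therefore gains almost nothing. The next result describes the optimal error over long horizons.

\begin{theorem}\label{thm:thr}
Assume (A1)--(A2).
\begin{enumerate}
\item[(i)] The function $\cE$ is non-decreasing. It is bounded if and only if $\lambda>\sqrt\beta$, and
\[
\lim_{T\to\infty}\frac{1}{2T}\log\cE(T)=\max\{\sqrt\beta-\lambda,\,0\}.
\]
\item[(ii)] For every $\lambda>0$ there exist $\sC,c>0$ such that $\PP(\sup_{t\ge0}\|\cP_t\|\le\sC)\ge1-e^{-cd}$ for all large $d$.
\end{enumerate}
\end{theorem}

When $\lambda\le\sqrt\beta$, the ratio between the best adjoint-free error and the Kalman--Bucy error is thus unbounded. A gap remains in all other cases, including stable and fully observed models.

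\begin{theorem}\label{thm:adj}
Assume (A1)--(A2). For each $T>0$ there exists $\gamma(T)>0$ with the following properties.
\begin{enumerate}
\item[(i)] Some filter that uses one product with $A^\top$, and a number of products with $A$ independent of $d$, satisfies $\limsup_{d\to\infty}d^{-1}\E\|\widehat X-X_T\|^2\le\cE(T)-\gamma(T)$.
\item[(ii)] There exists $\kappa>0$ such that, for all large $d$, every adjoint-free filter with $1\le Q\le\kappa d$ and $M\le\kappa d^2/Q$ satisfies $\E\|\widehat X-\cM_T\|^2\ge\gamma(T)\,d/2$.
\item[(iii)] For each $\epsilon>0$, some filter that uses a number of products with $A$ and $A^\top$ independent of $d$ satisfies $\limsup_{d\to\infty}d^{-1}\E\|\widehat X-\cM_T\|^2\le\epsilon$.
\end{enumerate}
If $\lambda>1$, one can take $\inf_{T\ge1}\gamma(T)>0$.
\end{theorem}

Since $d$ products determine $A$, the order $d$ in (ii) is sharp. For the same reason, a filter with unlimited memory can eventually learn $A$. A filter with limited memory cannot close the gap, however long it runs.

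\begin{theorem}\label{thm:unif}
Assume (A1)--(A2) and $\lambda>1$. There exists $c>0$, and for each $\epsilon>0$ there exists $\kappa>0$, such that the following holds for all large $d$. Every recursive $(M,Q)$-filter with $Q\ge1$ and $(M+d)Q\le\kappa d^2$ satisfies, for every integer $t\ge1$,
\[
\E\|\widehat X_t-X_t\|^2\ge d\,(\cE(t)-\epsilon)
\qquad\text{and}\qquad
\E\|\widehat X_t-\cM_t\|^2\ge c\,d .
\]
\end{theorem}

\begin{remark}
In Theorems \ref{thm:main} and \ref{thm:adj} the constant $\kappa$ depends on $T$. The divergence in Theorem \ref{thm:thr} therefore refers to the limit $d\to\infty$ followed by $T\to\infty$. The results concern a dense drift with no known structure, so they are consistent with the guarantees for localized filters in \cite{AS,CSW}. They show that such guarantees cannot follow from norm bounds, stability and observability alone.
\end{remark}

\section{Examples}\label{sec:ex}

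\subsection{Multilevel EnKBF}

The MLEnKBF of \cite{CJY} runs $N_l$ coupled pairs of particles with Euler steps $\Delta_l=2^{-l}$ and $\Delta_{l-1}$. Each particle step uses one product with $A$. For an integer horizon it is thus an adjoint-free filter of cost
\[
Q\le\tfrac32\,T\sum_{l=0}^LN_l\Delta_l^{-1},
\]
which is proportional to the cost used in \cite{CJY}. By Theorem \ref{thm:adj}(ii), under (A1)--(A2) this cost must be at least of order $d$ before the MSE with respect to $\cM_T$ can fall below $\gamma(T)d/2$. This remains true for any other coupling, explicit time-stepping scheme, inflation or localization.

Suppose that $N$ members are stored at a fixed number of bits per entry and advanced with a fixed step. Then $M=\mathcal O(Nd)$ and $Q=\mathcal O(N)$. For $\lambda>1$, Theorem \ref{thm:unif} applies whenever $N=o(\sqrt d)$.

\subsection{Gaussian Sensors}

Let $R_2=I$, and let $C$ be independent of $J$ with independent $\mathcal N(0,1/d)$ entries, where $d_y/d\to\alpha\in(0,1]$. Then (A2) holds almost surely, with a Marchenko--Pastur law and $\beta=1-\alpha$ \cite{BS}. The results apply conditionally on $C$, and $\cE$ is bounded exactly when
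\[
\alpha>1-\lambda^2 .
\]
Take $\lambda=1/2$. By the circular law \cite{BS}, about one fifth of the eigenvalues of $A$ are unstable. If $\alpha>3/4$, the optimal adjoint-free error is nevertheless bounded. If $\alpha=1/2$, it grows as $e^{(\sqrt2-1+o(1))T}$, while the Kalman--Bucy error stays bounded.

\section{Conclusion}\label{sec:conc}

For a Gaussian random drift we have found the exact accuracy available to forward-only filters of sublinear cost, and the threshold beyond which that accuracy deteriorates without bound. Several questions remain. One is the optimal error when $Q/d$ tends to a constant in $(0,1)$. Another is whether Theorem \ref{thm:unif} holds under the separate conditions $M=o(d^2)$ and $Q=o(d)$. A third is the extension to non-isotropic signal noise and non-Gaussian matrices, where the rotational symmetry used in our proof is not available.

\appendix

\section{Introduction}\label{app:intro}

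Appendix \ref{app:tree} analyzes \eqref{eq:tree} and proves Theorems \ref{thm:main}(ii) and \ref{thm:thr}(i). Appendix \ref{app:low} proves the lower bound, Theorem \ref{thm:main}(i). Appendix \ref{app:kbf} proves the statements that involve the KBF.

The constants $\sC,c>0$ never depend on $d$ and may change between lines. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cd}$ for large $d$. We write $\tr_d=d^{-1}\tr$, and $\Pi_Z$ for the orthogonal projection onto $Z$.

By the polar decomposition of $R_2^{-1/2}C$, the data \eqref{eq:data} are equivalent to the $d$-dimensional data
\[
dY_t=S^{1/2}X_t\,dt+dV_t .
\]
Each can be simulated from the other by applying a known matrix and adding independent Brownian noise. We use the second form from now on. In the same way, data for $S$ can be simulated from data for any $S'\succeq S$.

We use four known facts.
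\begin{enumerate}
\item[(F1)] With probability at least $1-2e^{-x^2/2}$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie between $|\sqrt{n_1}-\sqrt{n_2}|-x$ and $\sqrt{n_1}+\sqrt{n_2}+x$ \cite{DS}. Hence $\|J\|\le3$ w.o.p., and $\sup_d\E e^{a\|J\|}<\infty$ for every $a$.
\item[(F2)] If $g$ is standard Gaussian in $\R^n$ and $\|F\|\le a$, then $\PP(|g^\top Fg-\tr F|>\eta n)\le2e^{-c(a,\eta)n}$ \cite{RV}.
\item[(F3)] Suppose $J$ is multiplied by finitely many vectors, each a function of the earlier products and of variables independent of $J$. Let $Z$ be the span of these vectors and $B=J|_Z$. Given the variables and the products, $J$ has the law of $B\Pi_Z+\widetilde J\Pi_{Z^\perp}$, where $\widetilde J$ is an independent copy of $J$. This follows by induction from rotational invariance. We denote this law by $\mathcal L(Z,B)$.
\item[(F4)] For each fixed $k$, $\PP(\|J^k\|\le k+2)\to1$ \cite{BY}.
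\end{enumerate}

\section{Results for the Riccati Equation on the Tree}\label{app:tree}

Fix $T$ and let $\mathsf L=L^2([0,T];\mathsf T)$. For $w\in\mathsf L$, let $\bx^w$ solve $\dot\bx=\bA\bx+w$ with $\bx_0=0$. Put
\[
\bG w=\bS^{1/2}\bx^w,\qquad h_t=e^{(T-t)\bA^*}\one,
\]
so that $\ip hw=\ip{\one}{\bx^w_T}$.

\begin{lem}\label{lem:var}
We have
\begin{equation}\label{eq:var}
\cE(T)=\min_{u\in\mathsf L}\big\{\|h-\bG^*u\|^2+\|u\|^2\big\}
=\ip{h}{(I+\bG^*\bG)^{-1}h}
=\max_{w\ne0}\frac{\ip hw^2}{\|w\|^2+\|\bG w\|^2}.
\end{equation}
The minimizer is $u^\star=\bG w^\star$, where $w^\star=(I+\bG^*\bG)^{-1}h=h-\bG^*u^\star$. The function $\cE$ is positive and non-decreasing on $(0,\infty)$.
\end{lem}

\begin{proof}
The function $z=h-\bG^*u$ solves $-\dot z=\bA^*z-\bS^{1/2}u$ with $z_T=\one$. By \eqref{eq:tree},
\[
\partial_t\ip{z_t}{\bP_tz_t}=\|z_t\|^2+\|u_t\|^2-\|u_t-\bS^{1/2}\bP_tz_t\|^2 .
\]
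Integrating gives the first equality, the minimum being attained by the feedback $u=\bS^{1/2}\bP z$. The second equality and the minimizer come from the normal equations, and the third is the Cauchy--Schwarz inequality. Positivity holds because $h\neq0$. Monotonicity follows from the last formula by delaying $w$.
\end{proof}

We now connect $\mathsf T$ with the matrices. A \emph{word} is a tensor $f=f_0\otimes\dots\otimes f_k$ of locally bounded, $\nu$-almost everywhere continuous Borel functions. We set
\[
[f]=f_0(S)\,J\,f_1(S)\,J\cdots J\,f_k(S)
\]
and extend this linearly. Let $\bN f=1\otimes f$. This is an isometry of $\mathsf T$ that raises the level by one. Since $\bJ^*f=f\otimes1$,
\begin{equation}\label{eq:rules}
[\one]=I,\qquad[\bJ^*f]=[f]J,\qquad[\bS^{1/2}f]=[f]S^{1/2},\qquad[\bN f]=J[f].
\end{equation}

\begin{lem}\label{lem:trace}
For words $f,g$ we have $\tr_d([f][g]^\top)\to\ip fg$ in mean square. For each $\eta>0$, the difference is at most $\eta$ w.o.p.
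\end{lem}

\begin{proof}
Let $F$ be a fixed product of $J$, $J^\top$ and bounded deterministic matrices. The Gaussian Poincar\'e inequality and (F1) give $\operatorname{Var}(\tr_dF)=\mathcal O(d^{-2})$. Gaussian integration by parts gives
\[
\E\tr_d(JF)=\sum_{F=F_1J^\top F_2}\E[\tr_dF_1\,\tr_dF_2]+\frac1d\sum_{F=F_1JF_2}\E\tr_d(F_1F_2^\top),
\]
and the second term is $\mathcal O(d^{-1})$. So a product that contains $J$ but not $J^\top$, or $J^\top$ but not $J$, has normalized trace tending to zero.

Let $f,g$ have levels $k,l\ge1$, and apply the formula to the last $J$ in $[f][g]^\top$. By the previous observation, only the adjacent $J^\top$ contributes in the limit. It gives the factor $\tr_d(f_k(S)g_l(S))\to\int f_kg_l\,d\nu$, times the corresponding trace for the two shortened words. Induction gives the limit $\ip fg$.

On the convex set $\{\|J\|\le3\}$, $\tr_dF$ is a $\sC/d$-Lipschitz function of $\sqrt dJ$. Gaussian concentration and (F1) give the last claim.
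\end{proof}

Call an element of $\mathsf L$ \emph{finite} if it is a finite sum of terms $\phi(t)f$, with $\phi\in L^2[0,T]$ and $f$ a word. We call $\phi$ a \emph{time profile}. For a pair $(w,v)\in\mathsf L\oplus\mathsf L$ of finite elements, put
\[
R(w,v)=\int_0^T[w_t]\,dW_t+\int_0^T[v_t]\,dV_t .
\]
By the It\^o isometry and Lemma \ref{lem:trace}, any two such pairs $f,g$ satisfy
\begin{equation}\label{eq:iso}
d^{-1}\E\ip{R(f)}{R(g)}\longrightarrow\ip fg .
\end{equation}
The map $R$ and \eqref{eq:iso} extend to $h$, to $\bG^*u$ for finite $u$, and to their images under $\bN$. To see this, expand the exponentials; the tails are small uniformly in $d$ by (F1). From \eqref{eq:rules} we obtain
\begin{equation}\label{eq:real}
X_T=R(h,0),\qquad\int_0^T[u_t]\,dY_t=R(\bG^*u,u).
\end{equation}
In particular $\int\phi\,dY=R(y_\phi)$, where $y_\phi=(\bG^*(\phi\one),\phi\one)$.

\subsection{Proof of Theorem \ref{thm:main}(ii)}

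Finite elements are dense in $\mathsf L$. Choose a finite $u$ that comes within $\epsilon$ of the minimum in \eqref{eq:var}, and let $\widehat X=\int[u_t]\,dY_t$. This is a fixed finite sum of vectors $[f]\int\phi\,dY$, so its cost does not depend on $d$. By \eqref{eq:real}, $X_T-\widehat X=R(h-\bG^*u,-u)$, and \eqref{eq:iso} gives the result.\qed

\subsection{Proof of Theorem \ref{thm:thr}(i)}

The functions supported on $\{s_0=\dots=s_k=0\}$ form a subspace of $\mathsf T$ which is invariant under $\bJ$ and on which $\bS=0$. Let $w_t$ be the projection of $h_t$ onto it. Then $\bG w=0$, so \eqref{eq:var} gives
\begin{equation}\label{eq:bessel}
\cE(T)\ge\|w\|^2=\int_0^Te^{-2\lambda t}\sum_{k\ge0}\frac{\beta^{k+1}t^{2k}}{(k!)^2}\,dt
=\beta\int_0^Te^{-2\lambda t}I_0(2\sqrt\beta\,t)\,dt .
\end{equation}
The Bessel function satisfies $I_0(x)\sim e^x/\sqrt{2\pi x}$. Hence $\cE$ is unbounded when $\lambda\le\sqrt\beta$, and its growth rate is at least the one stated.

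For the converse, let $\mu>\sqrt\beta$. As $\theta\to\infty$, the integral $r=\int(\mu+\theta s)^{-2}\nu(ds)$ tends to $\beta/\mu^2<1$. Fix $\theta>0$ with $r<1$, and use the feedback $u=\theta\bS^{1/2}z$ in the proof of Lemma \ref{lem:var}. Then $z_{T-t}=e^{-\lambda t}g_t$, where $g_t=e^{t(\bJ^*-\theta\bS)}\one$. Solving level by level shows that $g_t(s_0,\dots,s_k)$ is the convolution in $t$ of the functions $e^{-\theta s_jt}$, $0\le j\le k$. By Young's inequality,
\[
\int_0^\infty e^{-2\mu t}g_t(s_0,\dots,s_k)^2\,dt\le\frac1{2\mu}\prod_{j=1}^k(\mu+\theta s_j)^{-2}.
\]
Integrating over the $s_j$ and summing over $k$ gives
\[
\cE(T)\le\frac{1+\theta^2\bar s}{2\mu(1-r)}\,e^{2\max\{\mu-\lambda,0\}T}.
\]
If $\lambda>\sqrt\beta$, take $\mu=\lambda$. Otherwise let $\mu$ decrease to $\sqrt\beta$.\qed

\section{Results for Adaptive Filters}\label{app:low}

By \eqref{eq:real}, a pair $e=(w,-\bG w)$ is orthogonal to the pairs that represent Krylov vectors of the data. We show that no adaptive filter of small cost can produce a vector correlated with $R(e)$. The last formula in \eqref{eq:var} then gives the lower bound.

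\subsection{Reduction and Truncation}

We first reduce to a finite spectrum. Cut $[0,\bar s+\eta]$ into intervals of length at most $2\eta$, at points that are not atoms of $\nu$, with $\bar s$ interior to the last interval. Let $\psi(s)$ be the right endpoint of the first interval of positive $\nu$-mass that contains $s$ or lies to its right. For large $d$ we have $\psi(S)\succeq S$, so a lower bound for $\psi(S)$ is also one for $S$.

The value of $\cE(T)$ for $\psi(S)$ is obtained by replacing $\bS$ with $\psi(\bS)$ in \eqref{eq:var}. This is because the functions of $(\psi(s_0),\dots,\psi(s_k))$ form a subspace that contains $\one$ and is invariant under $\bJ$, $\bJ^*$ and $\psi(\bS)$. Since $\|\psi(\bS)-\bS\|\le2\eta$, this value tends to $\cE(T)$ as $\eta\to0$.

For the rest of this appendix we may therefore assume that $S=\sum_{i=1}^r\sigma_iE_i$. Here the $\sigma_i$ are fixed and distinct, and the spectral projections $E_i$ satisfy $\tr_dE_i\to p_i\ge p>0$. Each level of $\mathsf T$ is now finite-dimensional. Let $\bE_i$ be multiplication by the indicator of $\{s_0=\sigma_i\}$, so that $[\bE_if]=E_i[f]$.

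Given an orthonormal basis $(\phi_j)_{j\ge1}$ of $L^2[0,T]$, put $\xi_j=\int\phi_j\,dW$ and $\zeta_j=\int\phi_j\,dV$. Define the truncated model
\[
X^L_t=\sum_{j=1}^L\sum_{k=0}^L\phi_{jk}(t)J^k\xi_j,\qquad dY^L_t=S^{1/2}X_t^L\,dt+dV_t,
\]
where
\[
\phi_{jk}(t)=\int_0^te^{-\lambda(t-s)}\frac{(t-s)^k}{k!}\phi_j(s)\,ds .
\]
The untruncated sum is $X_t$. Given $J$, the vector $X_t-X_t^L$ is the image of the white noise $\dot W$ under a linear map of norm at most $\varepsilon_L(t,\|J\|)$, where
\begin{equation}\label{eq:trunc}
\varepsilon_L(t,a)=\sum_{k\ge0}a^k\Big(\sum_{j:\,\max(j,k)>L}\phi_{jk}(t)^2\Big)^{1/2}\le\sqrt T\,e^{aT}.
\end{equation}
The inequality follows from Parseval's identity, and $\varepsilon_L(t,a)\to0$ as $L\to\infty$ by dominated convergence. The same bound holds for $X_t^{L'}-X_t^L$ whenever $L'\ge L\ge0$.

Call $(Z,B)$ \emph{$\kappa$-admissible} if $Z$ is a subspace with $\dim Z\le\kappa d$, and $B:Z\to\R^d$ is linear with $\|B\|\le3$. Put $Z'=\sum_iE_i(Z+BZ)$, which has dimension at most $2r\kappa d$, and put $\rho=d^{-1/2}R$. Below, all bounds are uniform over admissible pairs and over the procedures considered.

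\begin{lem}\label{lem:gram}
Let $\mathsf W$ be a finite-dimensional space of finite pairs, and let $\delta>0$. There exists $\kappa>0$ such that, if $(Z,B)$ is $\kappa$-admissible and $J\sim\mathcal L(Z,B)$, then w.o.p.\ $\|J\|\le6$ and, for all $f,g\in\mathsf W$,
\[
|\ip{\rho(f)}{\rho(g)}-\ip fg|\le\delta\|f\|\|g\|,\qquad\|\Pi_{Z'}\rho(f)\|\le\delta\|f\| .
\]
\end{lem}

\begin{proof}
It suffices to treat a basis of $\mathsf W$. If $\|\widetilde J\|\le3$, then $\|J\|\le6$. As $J-\widetilde J$ has rank at most $\kappa d$, replacing $\widetilde J$ by $J$ then changes each normalized trace in Lemma \ref{lem:trace} by at most $\sC\kappa$. Given $J$, the quantities $d\ip{\rho(f)}{\rho(g)}$ and $d\|\Pi_{Z'}\rho(f)\|^2$ are quadratic forms, with bounded matrices, in $\mathcal O(d)$ standard Gaussian variables. The mean of the first is given by those traces, and the mean of the second is at most $\sC\kappa d$. Apply (F2).
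\end{proof}

\subsection{Hidden Directions}

\begin{lem}\label{lem:sphere}
Fix $b\in(0,1]$. Let $\theta$ be uniform on the unit sphere of a subspace $H\subset\R^d$ with $\dim H\ge pd/2$. Let $O_t=t\theta+d^{-1/2}\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion in $\R^d$. Suppose $q_1,\dots,q_n$ are chosen in turn, as functions of $(O_t)_{t\le b^2}$, of independent randomness and of the earlier values $\ip\theta{q_i}$. If $n\le pb^2d/8$, then w.o.p.\ the projection of $\theta$ onto their span has norm at most $5b/\sqrt p$.
\end{lem}

\begin{proof}
Let $o$ be the unit vector along $\Pi_HO_{b^2}/b=b\theta+d^{-1/2}g$, where $g$ is standard Gaussian in $H$. W.o.p.\ the latter vector has component at most $2b$ in absolute value along $\theta$, and norm at least $\sqrt p/2$. Thus $|\ip\theta o|\le4b/\sqrt p$.

Given the path $O$, the density of $\theta$ is proportional to $\exp(d\ip{\theta}{O_{b^2}})$. Given also $\ip\theta o$, the rest of $\theta$ is therefore uniform on a sphere of radius at most $1$ in $H'=H\cap o^\perp$. By rotational invariance, applied once for each measurement, the norm of its projection onto the span of the $\Pi_{H'}q_i$ is stochastically no larger than for a fixed $n$-dimensional subspace of $H'$. That norm has mean square at most $b^2/4+o(1)$, so it is at most $b$ w.o.p., by concentration on the sphere. Adding the two contributions proves the lemma.
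\end{proof}

Fix a finite $w$ such that $e=(w,-\bG w)$ has norm $1$. As $\bJ$ lowers the level, $\bG w$ is also finite. Suppose that $e$ has levels at most $K$. Choose the basis $(\phi_j)$ so that the time profiles of $e$ lie in the span of $\phi_1,\dots,\phi_\ell$. Let $\mathsf W$ be the space of pairs with such profiles and with levels at most $K+1$. Let $\mathsf W_0\subset\mathsf W$ consist of those with levels at most $K$.

Let $\mathsf U\subset\mathsf W_0$ be the smallest subspace that contains $e$ and is invariant under $\bN^*$ and all the $\bE_i$. The operators $\bN$ and $\bE_i$ commute with $\bJ^*$ and $\bS$. Hence $\bN^*$ and $\bE_i$ commute with $\bG$, and every element of $\mathsf U$ has the form $(w',-\bG w')$. It follows that
\begin{equation}\label{eq:orth}
y_\phi\perp\mathsf U\qquad\text{for all }\phi\in L^2[0,T].
\end{equation}
Filter $\mathsf U$ by highest level. The $\bE_i$ preserve this filtration and $\bN^*$ lowers it. So $\mathsf U$ has an orthonormal basis $e_1,\dots,e_m$ such that each $e_a$ lies in the range of some $\bE_{i(a)}$, and
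\begin{equation}\label{eq:nil}
D_{aa'}:=\ip{e_a}{\bN e_{a'}}=0\quad\text{unless }a'<a .
\end{equation}
Note that $\|D\|\le1$. Finally, put $\mathsf K=\mathsf W\ominus\mathsf U$ and $\mathsf K_0=\mathsf W_0\ominus\mathsf U$. Then $\bE_i\mathsf K\subset\mathsf K$ and $\bN\mathsf K_0\subset\mathsf K$.

\begin{lem}\label{lem:hidden}
For each $\eta>0$ there exists $\kappa>0$ with the following property. Let $(Z,B)$ be $\kappa$-admissible and $J\sim\mathcal L(Z,B)$. Suppose a procedure is given $Z$, $B$, the vectors $\rho(f)$ for $f\in\mathsf K$, and a seed independent of $(J,(\xi_j,\zeta_j)_{j\le\ell})$. If it makes at most $2\kappa d$ adaptive products with $J$ and returns $v$, then $|\ip v{\rho(e)}|\le\eta\|v\|$ w.o.p.
\end{lem}

\begin{proof}
We fix a small $\delta>0$, and then take $\kappa$ small in terms of $\delta$.

\emph{Step 1: a uniformly distributed frame.} Put
\[
\cK=Z'+\rho(\mathsf K),\qquad \cK_0=Z+\rho(\mathsf K_0)\subset\cK .
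\]
The space $\cK$ is invariant under the $E_i$. The procedure knows $J$ on $\cK_0$, because $J\rho(f)=\rho(\bN f)$.

Let $F$ be the $d\times m$ matrix with columns $\rho(e_a)$. Write $F=F_\parallel+\Theta\Lambda$, where $F_\parallel=\Pi_\cK F$ and $\Theta\Lambda$ is the Gram--Schmidt factorization of the remainder. The column $\theta_a$ of $\Theta$ lies in the range of $E_{i(a)}$. Let $\mathscr G$ be the $\sigma$-field generated by the input of the procedure, $F_\parallel$ and $\Lambda$. By Lemma \ref{lem:gram}, the $\mathscr G$-measurable event
\[
\Omega=\{\|F_\parallel\|\le\delta,\ \|\Lambda-I\|\le\delta\}
\]
holds w.o.p. We work on $\Omega$.

Let $U$ be an orthogonal matrix that commutes with the $E_i$ and fixes $Z'$ pointwise. The map $(J,\xi_j,\zeta_j)\mapsto(UJU^\top,U\xi_j,U\zeta_j)$ preserves the joint law and sends $\rho(f)$ to $U\rho(f)$. Hence, given $\mathscr G$, the law of $\Theta$ is invariant under all such $U$ that fix $\cK$ pointwise. In particular, given $\mathscr G$ and the other columns, $\theta_a$ is uniform on the unit sphere of
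\[
H_a=\operatorname{ran}E_{i(a)}\cap\cK^\perp\cap\{\theta_{a'}:a'\ne a\}^\perp .
\]
For small $\kappa$ and large $d$, $\dim H_a\ge pd/2$.

\emph{Step 2: the form of a product.} Put $\bar F=\Pi_{\cK_0^\perp}F$ and $\Gamma=\bar F^\top\bar F$. The matrix $\Gamma$ is $\mathscr G$-measurable. For $q\perp\cK_0$, put
\[
k(q)=\Gamma^{-1}\bar F^\top q,\qquad\bar q=q-\bar Fk(q).
\]
Since $\bN e_{a'}-\sum_aD_{aa'}e_a\in\mathsf K$ and $J$ is known on $\cK_0$, we have $J\bar F=\Theta\Lambda D+F'$ with $F'$ being $\mathscr G$-measurable.

The vectors $\rho(f)$, $f\in\mathsf W$, are obtained from the noise by multiplying $J$ with vectors that span $\rho(\mathsf W_0)$. By (F3), for all $q\perp\cK_0$,
\begin{equation}\label{eq:product}
Jq=F'k(q)+\sum_{a=1}^mg_a(q)\,\theta_a+\widetilde J\bar q,\qquad g_a(q)=(\Lambda Dk(q))_a ,
\end{equation}
where $\widetilde J$ has independent $\mathcal N(0,1/d)$ entries and is independent of $(\mathscr G,\Theta)$. The quantities $k(q)$, $g_a(q)$ and
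\[
\ip{\bar q}{\bar q'}=\ip q{q'}-k(q)^\top\Gamma k(q')
\]
are determined by $\mathscr G$, by $q,q'$ and by the overlaps $\Theta^\top q$, $\Theta^\top q'$. On $\Omega$ we have $\|\bar F-\Theta\|\le2\delta$. By \eqref{eq:nil} there is thus an absolute constant $\sC_0$ such that
\begin{equation}\label{eq:tri}
\|k(q)-\Theta^\top q\|\le\sC_0\delta\|q\|,\qquad
|g_a(q)|\le\sum_{a'<a}|\ip{\theta_{a'}}q|+\sC_0\delta\|q\| .
\end{equation}

\emph{Step 3: a stopping rule.} Treat the output as one more query. Removing components on which $J$ is already known, we may assume that the queries $q_1,\dots,q_n$ are orthonormal and orthogonal to $\cK_0$, with $n\le2\kappa d+1$. Let $\cQ_j$ be the span of the first $j$ queries, so that $v\in\cK_0+\cQ_n$. Define recursively
\[
b_a=2\Big(\sC_0\delta+\sum_{a'<a}\eta_{a'}\Big),\qquad\eta_a=5b_a/\sqrt p .
\]
All these numbers are at most $\sC(m,p)\,\delta$. Let $\varsigma$ be the first $j$ such that $\|\Pi_{\cQ_j}\theta_a\|>\eta_a$ for some $a$.

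For $j<\varsigma$ and $q\in\cQ_j$, \eqref{eq:tri} gives $\|\bar q\|\ge\|q\|/2$ if $\delta$ is small, and hence $|g_a(q)|\le b_a\|\bar q\|$. By the Gram--Schmidt process, choose $q'_j\in\cQ_j$ such that the vectors $\bar q'_j$, $j<\varsigma$, are orthonormal. The coefficients depend only on $\mathscr G$, the queries and the overlaps so far. Since $g_a$ is linear,
\begin{equation}\label{eq:budget}
\sum_{j<\varsigma}g_a(q'_j)^2\le b_a^2 .
\end{equation}
By (F3), given $(\mathscr G,\Theta)$ and the earlier products, $\widetilde J\bar q'_j$ has law $\mathcal N(0,I/d)$.

\emph{Step 4: simulation.} Fix $a$, and condition on $\mathscr G$ and on the columns other than $\theta_a$. Let $O$ be as in Lemma \ref{lem:sphere}, with $\theta=\theta_a$ and $b=b_a$. We reproduce the run using only $O$, fresh randomness and the values $\ip{\theta_a}{q_j}$.

Start a clock at $t=0$. When the procedure presents $q_j$, ask for $\ip{\theta_a}{q_j}$. All overlaps of $q_j$ are now known, so we can decide whether $j=\varsigma$, and we stop if so. Otherwise compute $q'_j$ and $g=g_a(q'_j)$. In \eqref{eq:product} for $q_j'$, every term is known except $g\theta_a+\widetilde J\bar q'_j$. Replace this by
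\[
(O_{t+g^2}-O_t)/g,
\]
or by a fresh $\mathcal N(0,I/d)$ vector if $g=0$, and advance the clock by $g^2$. Recover $Jq_j$ by linearity and pass it to the procedure.

By the strong Markov property, given $\theta_a$ and the past, the replacement has law $\mathcal N(g\theta_a,I/d)$. The simulated queries up to $q_{\varsigma\wedge n}$ therefore have the correct joint law with $\theta_a$. By \eqref{eq:budget} the clock never passes $b_a^2$. For small $\kappa$ and large $d$ we have $n\le pb_a^2d/8$, so Lemma \ref{lem:sphere} gives $\|\Pi_{\cQ_{\varsigma\wedge n}}\theta_a\|\le\eta_a$ w.o.p.

A union bound over $a$ shows that $\varsigma>n$ w.o.p. In that case $\|F^\top v\|\le(\delta+2\sum_a\eta_a)\|v\|$. As $e$ is a unit vector of $\mathsf U$, the lemma follows for small $\delta$.
\end{proof}

\begin{proposition}\label{prop:exp}
For each $\epsilon>0$ there exist a basis $(\phi_j)$ and constants $L_0,\kappa_0,c_0>0$ such that the following holds for each $L\ge L_0$ and all large $d$. If $(Z,B)$ is $\kappa_0$-admissible and $J\sim\mathcal L(Z,B)$, then every adjoint-free filter without advice, of cost at most $\kappa_0d$ and run on $Y^L$, satisfies
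\[
\PP\big(\|\widehat X-X_T^L\|^2\le d(\cE(T)-\epsilon)\big)\le e^{-c_0d}.
\]
The constants $\kappa_0$ and $c_0$ do not depend on $L$.
\end{proposition}

\begin{proof}
Let $\eta\in(0,1)$. By \eqref{eq:var}, there is a finite $w$ such that $e=(w,-\bG w)$ has norm $1$ and $\ip hw\ge\sqrt{\cE(T)}-\eta$. Take the basis associated with $e$ above. Choose $L_0\ge\max(\ell,K+1)$ with $\varepsilon_{L_0}(T,6)\le\eta$.

We check that the procedure of Lemma \ref{lem:hidden} can generate $Y^L$. For each $\phi$,
\[
\int\phi\,dY^L=\sum_{j,k\le L}\ip\phi{\phi_{jk}}S^{1/2}J^k\xi_j+\sum_{j\ge1}\ip\phi{\phi_j}\zeta_j .
\]
The terms with $j\le\ell$, and with $k\le K+1$ in the first sum, add up to $R(\Pi_{\mathsf W}y_\phi)$. This vector is given, because $\Pi_{\mathsf W}y_\phi\in\mathsf K$ by \eqref{eq:orth}. The vectors $J^{K+1}\xi_j$ with $j\le\ell$ are also given, since they have level $K+1$. We put $(\xi_j,\zeta_j)_{j>\ell}$ in the seed. The remaining terms then need at most $L^2$ products, and $L^2\le\kappa_0d$ for large $d$. For small $\kappa_0$ it follows that $|\ip{\widehat X}{\rho(e)}|\le\eta\|\widehat X\|$ w.o.p.

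By \eqref{eq:trunc} and Lemma \ref{lem:gram}, the following also hold w.o.p., with constants that do not depend on $L$:
\begin{gather*}
\|X_T^L\|\le\sC\sqrt d,\qquad\|X_T^L-X_T^{L_0}\|\le2\eta\sqrt d,\\
\|\rho(e)\|\le1+\eta,\qquad\ip{X_T^{L_0}}{\rho(e)}\ge\sqrt d\,(\ip hw-\eta).
\end{gather*}
Here $\sC$ does not depend on $\eta$. If $\|\widehat X-X^L_T\|^2\le d\,\cE(T)$, then $\|\widehat X\|\le\sC\sqrt d$, and so
\[
(1+\eta)\|X_T^L-\widehat X\|\ge\ip{X_T^L-\widehat X}{\rho(e)}\ge\sqrt d\,\big(\sqrt{\cE(T)}-\sC\eta\big).
\]
Taking $\eta$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

We prove a slightly stronger statement, which is needed for Theorem \ref{thm:unif}.

\begin{proposition}\label{prop:adv}
Theorem \ref{thm:main}(i) holds. It remains true if $X_0$ is a function of the advice with $\|X_0\|^2\le b_0d$, in which case $\kappa$ also depends on $b_0$.
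\end{proposition}

\begin{proof}
Include the seed in $\adv$, which does not change $I(\adv;J)$. Apply Proposition \ref{prop:exp} with $\epsilon/2$. Add the term $e^{-\lambda t}\sum_{k\le L}t^kJ^kX_0/k!$ to $X^L_t$. By \eqref{eq:trunc} and (F1), there are numbers $\delta_L\to0$, independent of $d$, such that
\begin{equation}\label{eq:dl}
\E\|X_T-X_T^L\|^2+\frac12\,\E\int_0^T\|S^{1/2}(X_t-X_t^L)\|^2dt\le\delta_Ld .
\end{equation}

Let $n=\lfloor\kappa_0d/(2(Q+L^2))\rfloor$. We compare two laws for $(\adv,J,(W^i,Y^i)_{i\le n})$.
\begin{itemize}
\item Under $\PP$, the pair $(\adv,J)$ has its true law, and the $Y^i$ come from the true model with independent noises.
\item Under $\mathbb Q$, $\adv$ and $J$ are independent with the same marginals, and the $Y^i$ come from the truncated model.
\end{itemize}
By the Cameron--Martin formula and \eqref{eq:dl}, the relative entropy satisfies
\[
\mathrm{KL}(\PP\,\|\,\mathbb Q)\le M+n\delta_Ld .
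\]

Run the filter separately on each $Y^i$. Let $\mathcal R_0$ consist of $\adv$ and $(J^kX_0)_{k\le L}$. For $i\ge1$, let $\mathcal R_i$ consist of $(J^k\xi_j^i)_{j,k\le L}$, the data $Y^i$ and the products made in run $i$. The event
\[
\mathcal S_i=\big\{\|\widehat X^i-X_T^{L,i}\|^2\le d(\cE(T)-\epsilon/2)\big\}
\]
is determined by $\mathcal R_0$ and $\mathcal R_i$. By data processing and the chain rule, there is an index $i$ for which the conditional laws of $\mathcal R_i$ given $\mathcal R_{<i}$ have expected relative entropy at most $M/n+\delta_Ld$.

Under $\mathbb Q$, the records $\mathcal R_{<i}$ involve $J$ only through at most $L+n(Q+L^2)\le\kappa_0d$ adaptive products. By (F3), given these records, $J\sim\mathcal L(Z,B)$ with $\dim Z\le\kappa_0d$. The contribution of $X_0$ to the truncated signal is known from $\mathcal R_0$ and can be subtracted. Proposition \ref{prop:exp} therefore gives $\mathbb Q(\mathcal S_i\mid\mathcal R_{<i})\le e^{-c_0d}$ whenever $\|B\|\le3$.

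For probability measures $\mu,\mu'$ and an event $\mathcal S$, one has $\mu(\mathcal S)\log(1/\mu'(\mathcal S))\le\mathrm{KL}(\mu\|\mu')+\log2$. Since $\|B\|\le\|J\|$, we obtain
\[
\PP(\mathcal S_i)\le\PP(\|J\|>3)+\frac{M/n+\delta_Ld+\log2}{c_0d}.
\]
If $\kappa\le\kappa_0/8$ and $d$ is large, then $n\ge\kappa_0d/(8L^2Q)$, so $M/(nd)\le8L^2\kappa/\kappa_0$. Choose $L$ large and then $\kappa$ small. As $c_0$ does not depend on $L$, this gives $\PP(\mathcal S_i)\le\epsilon/2$ for large $d$.

Under $\PP$, run $i$ has the law of the original problem. For large $L$, \eqref{eq:dl} and Markov's inequality allow us to replace $X_T^L$ by $X_T$, which gives the claim.
\end{proof}

\section{Results for the Kalman--Bucy Filter}\label{app:kbf}

We return to a general $S$ satisfying (A2). Any filter considered here is a function of $J$, the data, the advice and the seed. By the orthogonality property of conditional expectation,
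\begin{equation}\label{eq:pyth}
\E\big[\|\widehat X-X_t\|^2\mid J\big]=\E\big[\|\widehat X-\cM_t\|^2\mid J\big]+\tr\cP_t .
\end{equation}

\subsection{Proof of Theorem \ref{thm:thr}(ii)}

As $\nu\ne\delta_0$, there exist $s_*>0$ and an integer $n\ge2$ with the following property. For large $d$ there is a subspace $H_1$ of dimension $k=\lfloor d/(n+\frac12)\rfloor$ such that $S\succeq s_*\Pi_{H_1}$.

For $j=1,\dots,n$, let $B_j$ be $J^\top|_{H_j}$ followed by projection onto $(H_1+\dots+H_j)^\perp$, and let $H_{j+1}$ be its range. By (F3) applied to $J^\top$, given the earlier steps, $\sqrt dB_j$ is a $(d-jk)\times k$ standard Gaussian matrix. We have $d-jk\ge3k/2$ for $j<n$, and $d-nk=k/2+\mathcal O(1)$. By (F1), w.o.p.\ all singular values of all the $B_j$ exceed some $c>0$, $\|J\|\le3$, and $\R^d=H_1\oplus\dots\oplus H_{n+1}$. We work on this event.

Write $\Pi_j=\Pi_{H_j}$. Then $\Pi_jJ\Pi_i=0$ for $i>j+1$, and $\|\Pi_jJx\|\ge c\|x\|$ for $x\in H_{j+1}$. Consequently
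\[
c^j\|\Pi_{j+1}x\|\le\|\Pi_1J^jx\|+3^j\sum_{i\le j}\|\Pi_ix\|,
\]
and by induction $\|x\|\le\sC\sum_{j=0}^n\|\Pi_1J^jx\|$ for all $x$.

For $\tau\le1$, the Taylor polynomial of degree $n$ of $t\mapsto\Pi_1e^{tJ}x$ therefore has $L^2[0,\tau]$ norm at least $c\tau^{n+1/2}\|x\|$. The remainder has norm at most $\sC\tau^{n+3/2}\|x\|$. Fixing a small $\tau$, we get
\[
\int_0^\tau e^{tA^\top}Se^{tA}\,dt\succeq cI .
\]
For $t\ge\tau$, estimate $X_{t-\tau}$ by least squares from the data on $[t-\tau,t]$, and multiply by $e^{\tau A}$. The resulting error in $X_t$ is the image of the noise on that interval under a map of norm at most $\sC$. Optimality of the KBF gives $\cP_t\preceq\sC I$. For $t\le\tau$, use $\cP_t\preceq\operatorname{Cov}(X_t\mid J)$.\qed

\subsection{Proof of Theorem \ref{thm:adj}}

\emph{Part (i).} Let $e^\star=(w^\star,-\bG w^\star)$ be as in Lemma \ref{lem:var}, and put $\psi(t)=\ip{\one}{\bx^{w^\star}_t}$. Then $\psi(T)=\cE(T)>0$. Choose $\tau\in(0,T]$ with $\psi\ge\cE(T)/2$ on $[T-\tau,T]$. Choose a smooth probability density $\varphi$ supported in $(T-\tau,T)$, and put $\phi=\lambda\varphi-\dot\varphi$.

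From the definitions, $\bJ\bN f=\bN\bJ f+\ip\one f\one$ and $\bJ\one=0$. Hence
\[
\bx^{\bN w^\star}=\bN\bx^{w^\star}+\chi\one,\qquad\text{where }\dot\chi=-\lambda\chi+\psi,\quad\chi(0)=0 .
\]
The range of $\bN$ is orthogonal to level $0$, so
\[
a:=\ip{\bN e^\star}{y_\phi}=\ip{\bG\bN w^\star}{\phi\one}
=\int\!\sqrt s\,\nu(ds)\int_0^T\!\chi\phi\,dt
=\int\!\sqrt s\,\nu(ds)\int_0^T\!\psi\varphi\,dt .
\]
Thus $a\ge\frac12\cE(T)\int\sqrt s\,\nu(ds)>0$.

Let $\widehat X_u=\int[u_t]\,dY_t$ with $u$ finite, and let $\Xi=J^\top\int\phi\,dY$. By \eqref{eq:rules} and \eqref{eq:iso},
\[
d^{-1}\E\ip{X_T-\widehat X_u}{\Xi}\to\ip{\bN(h-\bG^*u,-u)}{y_\phi},\qquad
\limsup_{d\to\infty}d^{-1}\E\|\Xi\|^2\le9\|y_\phi\|^2 .
\]
The first limit tends to $a$ as $u\to u^\star$. For $u$ close to $u^\star$, the filter $\widehat X_u+a\,\Xi/(9\|y_\phi\|^2)$ therefore satisfies (i), with
\[
\gamma(T)=a^2/(18\|y_\phi\|^2).
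\]

If $\lambda>1$, then $\|e^{t\bA}\|\le e^{-(\lambda-1)t}$. So $\|\bG\|$, $\|w^\star\|$ and $\|\dot\psi\|_{L^2}$ are bounded uniformly in $T$, while $\cE(T)\ge\cE(1)$ for $T\ge1$. We can then use the same $\tau$, and translates of the same $\varphi$, for all $T\ge1$. As $\|y_\phi\|^2\le(1+\|\bG\|^2)\|\phi\|^2$, this gives $\inf_{T\ge1}\gamma(T)>0$.

\emph{Part (ii).} By (i) and \eqref{eq:pyth},
\begin{equation}\label{eq:gap}
\limsup_{d\to\infty}\E\tr_d\cP_T\le\cE(T)-\gamma(T).
\end{equation}
Combine this with \eqref{eq:pyth} and with Theorem \ref{thm:main}(i) for a small $\epsilon$.

\emph{Part (iii).} Let $H$ and $G$ be the linear maps that send $\dot W$ to $X_T$ and to $(S^{1/2}X_t)_{t\le T}$. Let $H_L$ and $G_L$ be their versions for $X^L$, in any fixed basis. Gaussian regression gives $\cM_T=K\dot Y$, where $K=H(I+G^*G)^{-1}G^*$ and $K\dot Y$ is a stochastic integral. For any other kernel $K'$ depending on $J$,
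\[
\E\big[\|(K-K')\dot Y\|^2\mid J\big]\le d\,\|K-K'\|^2(1+\|G\|^2).
\]
Take $K'=H_L\,\pi(G_L^*G_L)\,G_L^*$, where $\pi$ is a polynomial that approximates $1/(1+x)$ on a sufficiently large fixed interval $[0,\sC]$. By \eqref{eq:trunc}, we can make $\|K-K'\|$ as small as we wish on $\{\|J\|\le3\}$, with $L$ and $\pi$ independent of $d$. The complementary event contributes $o(d)$, by (F1).

The vector $K'\dot Y$ is obtained from the finitely many vectors $\int\phi_{jk}\,dY$ by applying fixed polynomials in $J$, $J^\top$ and $S^{1/2}$. Its cost does not depend on $d$.\qed

\subsection{Proof of Theorem \ref{thm:unif}}

Choose $k$ with $(k+2)^{1/k}<\lambda$, and let $\Omega_J=\{\|J\|\le3,\ \|J^k\|\le k+2\}$. By (F1) and (F4), $\PP(\Omega_J)\to1$. On $\Omega_J$ the exponential series gives $\|e^{tA}\|\le\sC e^{-ct}$. Hence
\[
\cP_t\preceq\operatorname{Cov}(X_t\mid J)\preceq\sC I\qquad\text{for all }t.
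\]
Fix a large integer $T$. For the finitely many integers $t\le T$, both claims follow from Theorems \ref{thm:main}(i) and \ref{thm:adj}(ii). Now let $t>T$ and $t_0=t-T\ge1$.

\emph{Error with respect to the signal.} Let $x_0=X_{t_0}$ if $\|X_{t_0}\|^2\le b_0d$, and let $x_0=0$ otherwise. For a large constant $b_0$, $\PP(x_0\ne X_{t_0})\to0$ uniformly in $t_0$.

Given $J$, the vector $X_{t_0}$ is centred Gaussian with covariance at least $e^{-2\|A\|}I$. Comparing the conditional law of $x_0$ with $\frac12\delta_0+\frac12\mathcal N(0,I)$ gives
\[
I(x_0;J)\le\log2+d\,\E\|A\|+b_0d/2\le\sC d .
\]
Let $\adv$ consist of $x_0$, the seed and the string held at time $t_0$. Then $I(\adv;J)\le M+\sC d$, and $(\adv,J)$ is independent of the noise after $t_0$. On $[t_0,t]$ the recursive filter is an adjoint-free filter of cost $TQ$ with advice $\adv$. By Proposition \ref{prop:adv}, for any $\epsilon'>0$, small $\kappa$ and large $d$,
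\begin{equation}\label{eq:last}
\sup_{t>T}\PP\big(\|\widehat X_t-X_t\|^2\le d(\cE(T)-\epsilon')\big)\le2\epsilon' .
\end{equation}
By Theorem \ref{thm:thr}(i), $\cE$ is bounded and non-decreasing. Taking $T$ large and $\epsilon'$ small gives the first claim.

\emph{Error with respect to the KBF.} Work on $\Omega_J$, and let $\Phi(t,s)$ be the flow of $A-\cP_tS$. By \eqref{eq:ricc},
\[
\int_0^t\|\Phi(t,s)^\top v\|^2ds\le v^\top\cP_tv\le\sC\|v\|^2 .
\]
The generator is bounded, so restricting the integral to $s\le1$ shows that $\sup_t\|\Phi(t,0)\|\le\sC$. Hence $\|\Phi(T,0)^\top v\|\le\sC\|\Phi(T,s)^\top v\|$ for all $s\le T$. Integrating over $s$ gives $\|\Phi(T,0)\|^2\le\sC/T$.

The KBF restarted from zero at time $t_0$ has error covariance $\cP_T+\Phi(T,0)\operatorname{Cov}(X_{t_0}\mid J)\Phi(T,0)^\top$ at time $t$. Therefore $\cP_t\preceq\cP_T+(\sC/T)I$.

Integrate \eqref{eq:pyth} over $\Omega_J$ and use \eqref{eq:gap} and \eqref{eq:last}. Uniformly in $t>T$,
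\[
d^{-1}\E\|\widehat X_t-\cM_t\|^2\ge\gamma(T)-\sC\epsilon'-\sC/T-o(1).
\]
For $T$ large and $\epsilon'$ small, this gives the second claim with $c=\frac12\inf_{T\ge1}\gamma(T)$.\qed

\end{document}
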